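\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Tra}{^{\sf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\first}{top}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Dynamic Matching Bandit for\\ Exponentially Large Open Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online matching platforms have far more participants than any one participant has
matches. Existing regret guarantees against the agent-optimal stable matching cover the
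opposite regime. They need a horizon polynomial in the size of the market, because a
ranking error by any agent can displace any other agent. We show that this cost
disappears once contexts have a small match-specific random component. We consider $N$
agents with unknown linear preferences and $K$ arms. The arms' profiles, their priorities
and the set of active agents change arbitrarily over $T$ rounds, and each pair's features
carry an independent Gaussian fluctuation of size $\zeta$. Our algorithm runs deferred
acceptance on estimated scores after moving each agent, with a small probability, to the
bottom of all priority lists. Every agent's expected agent-optimal regret is
$O(d\zeta^{-4}\log^{11/2}(NKdT))$ in dimension $d$, with no preference gap and no
approximation factor. Regret is therefore sublinear in markets of size
$\exp(T^{\Omega(1)})$, even if newcomers arrive in every round. The key component is a
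dominance theorem for deferred acceptance: random demotion cancels the harm of each
agent's estimation error, so errors do not accumulate across agents. Demotion cannot be
omitted. Without it, deferred acceptance suffers linear regret until $T$ is of order
$\sqrt N$, however the estimates are chosen from the parameter set.

\medskip\noindent\textbf{Keywords:} Dynamic matching, Contextual bandits, Deferred
acceptance, Large markets, Regret analysis
\end{abstract}

\section{Introduction}

A job platform repeatedly recommends applicants to companies and learns what each company
wants from the scores it returns. Companies compete for applicants, so the natural target
for a company is its partner in the company-optimal stable matching \citep{gale,liu}.
Applicants' profiles change, and the target changes with them. \citet{li} formalized this
as the \emph{dynamic matching problem} (DMP), in which each company's score is an unknown
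linear function of observed features.

The reason to use features is scale. A company with $d$ preference parameters should be
well served after a number of matches that depends on $d$, whether the market has a
hundred participants or a million. The regret bound of \citet{li} has this form. It is
$\tilde O(d^2\sigma^2\rho^{-2}\log(NKT))$ for $N$ companies, $K$ applicants and noise level
$\sigma$. However, $\rho$ is a preference gap that must hold for every company in every
round. When features vary continuously, such a gap vanishes as the market or the horizon
grows. Later work relaxes the gap condition, but it still controls the smallest score
difference in the whole market and pays a polynomial in its size \citep{parikh,lin26}.

This dependence has a real cause. In a large market some company is always nearly
indifferent between two applicants, and some company has always just joined. One wrong
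ranking can start a chain of rejections that ends at an unrelated company. A single
additional competitor can even change the outcome of most participants \citep{akl}. We
ask whether a company can reach its agent-optimal score about as quickly as it could learn
alone, long before the platform can identify the stable matching.

We answer this positively when the features of each company--applicant pair contain a
small independent fluctuation. The platform only has to make one change to the
deferred-acceptance (DA) algorithm. In each round it demotes each company with a
probability proportional to that company's squared estimation error.

\subsection{Major Contributions}

\begin{enumerate}
\item \textbf{Connection Between Statistical Learning and DMP.} Suppose that the reported
list of each agent never overstates the probability that its favorite in a set $M$ lies in
a subset $B$. We prove that every other agent's options under DA are then stochastically
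at least as good as under the true preferences (Theorem~\ref{thm:dom}). An unbiased
estimate with error $\tau$ inflates these probabilities by a factor $1+\tilde O(\tau^2)$
(Lemma~\ref{lem:est}), which demotion cancels.

\item \textbf{Regret Upper Bound.} Every agent has regret polylogarithmic in $N$, $K$ and
$T$ (Theorem~\ref{thm:main}). Profiles, priorities, arrivals and departures are arbitrary.
If contexts are shared by all companies, as in \citet{li}, one observed match-specific
scalar suffices for regret $\tilde O(\sqrt{dT})$, again polylogarithmic in the market size
(Theorem~\ref{thm:shared}).

\item \textbf{Stable Matching.} Each agent's largest gain from a blocking pair sums to
$\tilde O(\sqrt T)$ in expectation (Theorem~\ref{thm:stable}).

\item \textbf{Regret Lower Bound.} Policies that explore at random and otherwise run DA on
estimated scores have regret $\Omega(\sqrt N)$ at a horizon where ours has regret
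$\mathrm{polylog}(N)$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Work}

\textbf{Matching in Two-Sided Markets.} \citet{liu} defined agent-optimal regret for static
preferences with minimum gap $\Delta$. Upper bounds include $O(K\log T/\Delta^2)$
\citep{kongli} and $O(N^2\log T/\Delta^2+K\log T/\Delta)$ \citep{kong24}, and
$\Omega(N\log T/\Delta^2)$ is necessary \citep{sankararaman}. With ties, only a
$\Theta(1/\log N)$ fraction of each agent's best stable score can be guaranteed
\citep{lin24}. \citet{uba} show that a stream of new competitors rules out regret $O(T^c)$
for every $c<1$ in the model without features. Some assumption is therefore needed for a
result like ours.

Three papers with features are closest. \citet{li} explore uniformly and then run DA on
ridge estimates. \citet{parikh} allow match-specific features in a decentralized market
with finitely many preference profiles, and need a gap among each agent's top $N+1$ arms.
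\citet{lin26} obtain $O(\log^2T/\Delta_{\min}^2)$ for shared stochastic contexts, a
worst-case rate $\tilde\Theta(T^{2/3})$, and an approximate benchmark for adversarial
contexts. Their $\Delta_{\min}$ is defined from the smallest difference between two scores
of any agent. That difference is $O(1/K)$ for bounded scores, so the first bound is
informative only when $T\gtrsim K^2$. These models and ours are not nested. To our
knowledge, no earlier bound on agent-optimal regret is both gap-free and polylogarithmic
in the market size.

Our analysis uses the \emph{menu} of an agent under DA. \citet{gt} characterize how one
agent's report changes another agent's menu. Lemma~\ref{lem:ext} is closely related to
their characterization, and we give a direct proof of the form we need.

\textbf{Bandit Exploration Strategy.} Our fluctuation model is the smoothed contextual
bandit of \citet{kannan18}. They show that greedy choices explore enough in this model
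(see also \citealp{bastani}), and Lemma~\ref{lem:gram} adapts their argument.
Lemma~\ref{lem:max} is a second-order version of the report-noisy-max bound from
differential privacy \citep{dwork}. Privacy was applied to DA by \citet{kannan15} to obtain
truthfulness with large capacities. Privacy losses normally accumulate when many inputs
are perturbed, and the role of demotion is to prevent this accumulation.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, and
$\varphi,\Phi$ for the standard normal density and distribution function. A random vector
$g$ is \emph{$\tau$-subgaussian} if $\E e^{v\Tra g}\le e^{\tau^2\norm v^2/2}$ for all $v$.
Throughout,
\[
L=\log(60NKdT)\ge4,\qquad b=\sqrt{2L},\qquad \eta=N(2K+3d)e^{-L}\le\frac1{12T},
\]
and $\tilde O$ hides powers of $L$. Note that $b+1\le2\sqrt L$.

\section{Dynamic Matching Problem}

\subsection{Environment}

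\textsc{(I) Participants.} There are $N$ companies (agents) $p_1,\dots,p_N$ and $K$
applicants (arms) $a_1,\dots,a_K$. We identify participants with their indices. In round
$t$, a set $\mathcal N_t$ of at most $K$ agents is active. Agents may enter, leave and
return.

\textsc{(II) Two-sided Preferences.} In round $t$, arm $a_j$ has a strict priority order
$\pi_j(t)$ over the agents and finds all of them acceptable. The pair $(p_i,a_j)$ has
features and true score
\begin{equation}\label{eq:model}
x_{i,j}(t)=\bar x_{i,j}(t)+\zeta\,\xi_{i,j}(t)\in\R^d,\qquad
\mu_{i,j}(t)=\theta_i\Tra x_{i,j}(t).
\end{equation}
The \emph{profile} $\bar x_{i,j}(t)$ is arbitrary, and may be the same for all companies.
The \emph{fluctuation} $\xi_{i,j}(t)\sim N(0,I_d)$ describes how this applicant happens to
fit this opening. The parameter $\theta_i$ is unknown, and $p_i$ ranks arms by decreasing
true score.

\textsc{(III) Stable Matching and Optimal Matching.} A \emph{list} is a strict order on a
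subset of the arms, possibly empty. Unlisted arms are unacceptable. For a list $r$ and a set
$M$ of arms, $\first_r(M)$ is the first arm of $r$ in $M$, or $\bot$ if there is none.

\begin{defn}[Stable Matching]
A pair $(p_i,a_j)$ \emph{blocks} a matching if each prefers the other to its current
situation. A matching is \emph{stable} if it uses only acceptable pairs and no pair blocks
it.
\end{defn}

In DA, unmatched agents propose down their lists and each arm holds its best proposal so
far. We use four classical facts \citep[Chapters 2 and 4]{rs}.
\begin{enumerate}
\item[(F1)] For any order of proposals, DA returns the \emph{agent-optimal} stable matching,
which every agent weakly prefers to every other stable matching.
\item[(F2)] The same agents are matched in all stable matchings.
\item[(F3)] Removing an agent makes no other agent worse off under DA.
\item[(F4)] No agent can obtain a better outcome from DA by misreporting its list.
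\end{enumerate}

\begin{defn}[Menu]
Given the priorities and the lists $r_{-i}$ of the other agents, the \emph{menu}
$M_i(r_{-i})$ is the set of arms that DA assigns to $p_i$ under some list of $p_i$.
\end{defn}

By (F4), an agent with list $r$ receives $\first_r(M_i(r_{-i}))$, where $\bot$ means
unmatched. The menu does not depend on $r$. It is nonempty when there are at most $K$
agents, since an agent with a complete list is then always matched.

\subsection{Matching Protocol}

In round $t$ the platform observes $\mathcal N_t$, the priorities and the features
$x_{i,j}(t)$. It does not observe the profiles separately. It chooses a matching $m_t$ of
the active agents, and each active $p_i$ returns $y_i(t)=\mu_{i,j}(t)+\epsilon_{i,j}(t)$ for
$j=m_t(i)$.

\textsc{Regret.} Let $\overline m_t$ be the agent-optimal stable matching of round $t$ under
the true scores and priorities. The agent-optimal regret of $p_i$ is
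\[
R_i(T)=\E\sum_{t\le T:\ i\in\mathcal N_t}
\big[\mu_{i,\overline m_t(i)}(t)-\mu_{i,m_t(i)}(t)\big].
\]
This is the expectation of the regret of \citet{li}. As in their definition, a single term
can be negative.

\section{Challenges and Resolutions}

\subsection{Pitfall: Accumulated Errors of Plug-in DA}

Suppose that each of $n$ companies either leaves a certain pool of applicants alone or
causes one of them to be taken. Demand for the pool then fluctuates by about $\sqrt n$. If
the pool exceeds the expected demand by $10\sqrt n$, a company with low priority almost
always finds an applicant left in it. Now run DA on scores estimated from $t$ rounds. Even
unbiased estimates can raise each company's demand probability by order $1/t$. The extra
demand is of order $n/t$, and it empties the pool until $t$ is of order $\sqrt n$.
Theorem~\ref{thm:lower} makes this precise.

\subsection{Challenge 1: Externalities of Learning}

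In a general market, an error acts on other agents through long chains of rejections. We
do not trace these chains. By (F3), the absence of an agent is at least as good for
everyone else as any list it could submit. So a suitable mixture of the estimated list and
absence can be less harmful than the true list, for all other agents at once.

\subsection{Challenge 2: Long Preference Lists}

The mixture must put little weight on absence. Comparing the laws of entire rankings does
not give this, since a small error changes many positions in a long list. We show that the
effect on any one other agent passes through a single choice from a single set. The
probabilities of such choices are stable even when $K$ is very large.

\section{Random Demotion Algorithm}\label{sec:alg}

The algorithm has one parameter $h$, set in Theorem~\ref{thm:main}. It has no separate
exploration phase.

\subsection{Learning Step}

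Each agent's active rounds are divided into consecutive \emph{epochs} of lengths
$1,2,4,\dots$. Epochs of different agents need not be aligned. Agent $p_i$ starts with
$\widehat\theta_i=e_1$, the first basis vector, and with demotion probability $q_i=1$. When
it completes an epoch $I$ of length $n$, the platform sets
\begin{equation}\label{eq:ols}
V_i=\sum_{s\in I}x_i(s)x_i(s)\Tra,\qquad
\widehat\theta_i=V_i^{-1}\sum_{s\in I}x_i(s)y_i(s),\qquad q_i=\min\{1,h/n\},
\end{equation}
where $x_i(s)=x_{i,m_s(i)}(s)$. If $V_i$ is singular or the estimate is zero, it sets
$\widehat\theta_i=e_1$. These values are used throughout the next epoch. We write $q_i(t)$
for the value in force in round $t$, which is deterministic.

\subsection{Matching Step}

In round $t$ the platform does the following.
\begin{enumerate}
\item \textsc{Rank.} For each active $p_i$, list all arms by decreasing
$\widehat\theta_i\Tra x_{i,j}(t)$.
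\item \textsc{Demote.} Demote each active $p_i$ independently with probability $q_i(t)$. In
every priority order, move the demoted agents below all others, keeping the order within
both groups.
\item \textsc{Match.} Let $m_t$ be the output of DA on these lists and priorities.
\end{enumerate}

Every active agent is matched. A demoted agent never displaces an undemoted one. By (F1),
the undemoted agents therefore receive what DA would give them under the original
priorities if the demoted agents submitted empty lists.

\begin{rem}[Computational Complexity]
A matching step costs $O(|\mathcal N_t|K(d+\log K))$, the same as plain DA on estimated
scores. Each agent needs $O(\log T)$ regressions in total.
\end{rem}

\section{Connection Between Statistical Learning and DMP}\label{sec:conn}

This section concerns a single round with fixed priorities. Section~\ref{sec:dom} gives a
condition on reported lists that protects the other agents. Section~\ref{sec:unb} shows
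that unbiased estimation with demotion satisfies it.

\subsection{Choice Probabilities and Menu Dominance}\label{sec:dom}

\begin{lem}\label{lem:ext}
Fix agents $i\ne k$, a set $G$ of arms, and the lists of all remaining agents. Let
$f(r)=1$ if the menu of $p_i$ is disjoint from $G$ when $p_k$ submits the list $r$, and
$f(r)=0$ otherwise. Then either $f\equiv1$, or there are sets $B\subseteq M\subseteq[K]$
such that $f(r)=\one\{\first_r(M)\in B\}$ for every list $r$.
\end{lem}

\begin{proof}
Let $p_i$ list exactly the arms of $G$, in a fixed order. Then $f(r)=1$ if and only if DA
leaves $p_i$ unmatched. If this happens when $r$ is empty, then $f\equiv1$ by (F3). Assume
that it does not.

Let $M$ be the menu of $p_k$ in this market. Given $r$, let $m$ be the DA matching, so
that $m(k)=\first_r(M)$. Replace $r$ by the list containing only $m(k)$, or by the empty
list if $m(k)=\bot$. This creates no blocking pair, so $m$ remains stable. By (F2), $f$ has
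the same value on the new list as on $r$. Take $B$ to be the set of $j\in M$ for which $f$
equals $1$ on the list containing only $j$.
\end{proof}

The set $M$ is the menu of $p_k$ in an auxiliary market that depends on $i$ and $G$. It is
generally not its actual menu. The next condition therefore ranges over all sets.

\begin{thm}[Menu Dominance]\label{thm:dom}
Fix an agent $p_i$ and relabel the other agents $1,\dots,n$. Let $r=(r_1,\dots,r_n)$ be
independent random lists, and let $\widehat r=(\widehat r_1,\dots,\widehat r_n)$ be random
lists that may be dependent. Suppose that for each $k$ there is a function $\beta_k\ge0$ of
$\widehat r_1,\dots,\widehat r_{k-1}$ such that
\begin{equation}\label{eq:cond}
\P\big(\first_{\widehat r_k}(M)\in B\mid\widehat r_1,\dots,\widehat r_{k-1}\big)
\le\P\big(\first_{r_k}(M)\in B\big)+\beta_k
\quad\text{for all }B\subseteq M\subseteq[K].
\end{equation}
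Then for every set $G$ of arms,
\[
\P\big(M_i(\widehat r)\cap G=\emptyset\big)\le
\P\big(M_i(r)\cap G=\emptyset\big)+\sum_{k=1}^n\E\beta_k .
\]
\end{thm}

\begin{proof}
The statement concerns only the laws of $r$ and $\widehat r$, so take them independent.
Let $P_k$ be the probability that the menu of $p_i$ misses $G$ under the lists
$(\widehat r_1,\dots,\widehat r_k,r_{k+1},\dots,r_n)$. To compare $P_k$ with $P_{k-1}$,
condition on $\widehat r_1,\dots,\widehat r_{k-1}$ and $r_{k+1},\dots,r_n$, and apply
Lemma~\ref{lem:ext}. If $f\equiv1$, the two conditional probabilities are equal. Otherwise
they are the two probabilities in \eqref{eq:cond}, for sets $B$ and $M$ fixed by the
conditioning. Hence $P_k\le P_{k-1}+\E\beta_k$. Sum over $k$.
\end{proof}

Suppose that an estimated list inflates choice probabilities by a factor of at most $e^q$.
Replacing it by the empty list with probability $q$ restores \eqref{eq:cond}, because
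$(1-q)e^q\le1$. Only the additive terms are summed over agents, and these will be
exponentially small in $L$.

\subsection{Unbiased Estimation and Biased Estimation}\label{sec:unb}

\begin{lem}\label{lem:max}
Let $B\subseteq M\subseteq[K]$ with $M\neq\emptyset$, let $\nu\in\R^M$, and let $Z$ be a
standard Gaussian vector in $\R^M$. Let a random vector $\Delta$ and an event $\mathcal E$
be jointly independent of $Z$. Suppose that $\norm\Delta_\infty\le1/(9\sqrt L)$ on
$\mathcal E$, and that $\E[\one_{\mathcal E}e^{v\Tra\Delta}]\le e^q$ whenever
$\norm v_1\le9L^{3/2}$. Then
\[
\P\big(\argmax(\nu+\Delta+Z)\in B\big)\le
e^q\,\P\big(\argmax(\nu+Z)\in B\big)+2Ke^{-L}+\P(\mathcal E^c).
\]
\end{lem}

A fixed bias $\Delta$ of the allowed size satisfies the hypothesis with
$q=9L^{3/2}\norm\Delta_\infty$. Thus demotion at a rate linear in the error protects against
arbitrary small errors in the mean scores. For unbiased errors a quadratic rate is enough.

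\begin{lem}\label{lem:est}
Let $\zeta,\omega,q\in(0,1]$ and $\norm\theta\ge\omega$. Let $x_j=\bar x_j+\zeta\xi_j$ for
$j\in[K]$, where $\norm{\bar x_j}\le1$ and the $\xi_j$ are independent $N(0,I_d)$. Let $g$ be
independent of the $\xi_j$ and $\tau$-subgaussian, where
\begin{equation}\label{eq:tau}
\tau^2=\frac{q\,\omega^2\zeta^2}{300\,dL^3}.
\end{equation}
Let $r$ and $r'$ list all arms by decreasing $\theta\Tra x_j$ and $(\theta+g)\Tra x_j$
respectively, with $r'$ arbitrary if $\theta+g=0$. Then for all $B\subseteq M\subseteq[K]$,
\[
(1-q)\,\P\big(\first_{r'}(M)\in B\big)\le\P\big(\first_r(M)\in B\big)+2(K+d)e^{-L}.
\]
\end{lem}

Both lemmas are proved in Appendix~\ref{app:choice}.

\section{Regret of the Random Demotion Algorithm}

We state the assumptions in Section~\ref{sec:ass}. The upper bounds, the stability
guarantee and the lower bound follow in Sections~\ref{sec:upper}--\ref{sec:lower}.

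\subsection{Regularity Conditions}\label{sec:ass}

\begin{ass}[Subgaussian Noise]\label{ass:1}
Each $\epsilon_{i,j}(t)$ is $\sigma$-subgaussian, where $\sigma\ge1$ without loss of
generality. All noises, fluctuations and random choices of the platform are independent.
\end{ass}

\begin{ass}[Oblivious Market]\label{ass:2}
The sets $\mathcal N_t$, the priorities and the profiles are fixed in advance. They satisfy
$\norm{\bar x_{i,j}(t)}\le1$, and $0<\zeta\le1$.
\end{ass}

By conditioning, this covers any random market that is independent of the variables in
Assumption~\ref{ass:1}, with any correlation across pairs and rounds.

\begin{ass}[Nondegenerate Preference]\label{ass:3}
$\omega\le\norm{\theta_i}\le1$ for all $i$, where $\omega>0$.
\end{ass}

\subsection{Regret Upper Bound}\label{sec:upper}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, run the random demotion algorithm with
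$h=2^{19}\sigma^2dL^4/(\omega^2\zeta^4)$. Then every agent $p_i$ satisfies
\[
R_i(T)\le16\,hL^{3/2}
=O\!\left(\frac{\sigma^2d}{\omega^2\zeta^4}\,\log^{11/2}(60NKdT)\right).
\]
\end{thm}

The market size enters only through $L$. With the other parameters fixed, regret is $o(T)$
whenever $\log(NK)=o(T^{2/11})$. The bound holds for an agent even if, in every round, all
of its competitors are new. It also holds for a newcomer that joins a market of experienced
agents. We have not optimized the constant or the powers of $L$ and $\zeta$.

In \eqref{eq:model}, the fluctuation both smooths choices and supplies exploration. A
scalar suffices for the first purpose. The next theorem keeps the shared contexts and the
uniform exploration of \citet{li}, and adds one observed match-specific term to the score.

\begin{thm}\label{thm:shared}
Let all $N\le K$ agents be always active, with priorities fixed in advance, and let
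\[
\mu_{i,j}(t)=\theta_i\Tra x_j(t)+\zeta z_{i,j}(t),\qquad
\norm{\theta_i}\le1,\quad\norm{x_j(t)}\le1,\quad0<\zeta\le1,
\]
where the fluctuations $z_{i,j}(t)\sim N(0,1)$ are observed and Assumption~\ref{ass:1}
holds. Suppose the context vectors $(x_j(t))_{j\in[K]}$ are independent across rounds and of
all other variables, with $K^{-1}\sum_j\E[x_j(t)x_j(t)\Tra]\succeq\phi_0^2I_d$. Put
$h'=600\sigma^2dL^3/(\phi_0^2\zeta^2)$ and $n=\lceil\sqrt{h'T}\rceil$. Play uniformly random
matchings for $n$ rounds and estimate each $\theta_i$ by least squares. Afterwards, use the
matching step with scores $\widehat\theta_i\Tra x_j(t)+\zeta z_{i,j}(t)$ and $q_i=h'/n$. Then
every agent satisfies
\[
R_i(T)=O\big(\sigma L^2\sqrt{dT}/(\phi_0\zeta)\big).
\]
\end{thm}

\begin{rem}[Scope]
Both theorems bound expected regret and need a match-specific random component. Whether
regret can be polylogarithmic in the market size when all randomness in the contexts is
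shared by the companies remains open.
\end{rem}

\subsubsection{Proof Outline}

Fix a round $t$ and an active agent $p_i$, and write $\mu_j=\mu_{i,j}(t)$. Let $\overline M$
be the menu of $p_i$ when the other active agents submit their true rankings. Let
$\widehat M$ be its menu, under the original priorities, when the other undemoted agents
submit their estimated rankings and the demoted agents submit empty lists. Then
\begin{equation}\label{eq:decomp}
\mu_{\overline m_t(i)}-\mu_{m_t(i)}=
\underbrace{\max_{j\in\overline M}\mu_j-\max_{j\in\widehat M}\mu_j}_{\text{Part I Regret}}
+\underbrace{\max_{j\in\widehat M}\mu_j-\mu_{m_t(i)}}_{\text{Part II Regret}}.
\end{equation}
Part I is the loss caused by other agents. The following lemma, a consequence of
Section~\ref{sec:conn}, shows that its expectation is at most $\tilde O(1/T)$ from the first
round on.

\begin{lem}\label{lem:menu}
In the setting of Theorem~\ref{thm:main},
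$\P(\widehat M\cap G=\emptyset)\le\P(\overline M\cap G=\emptyset)+\eta$ for every set $G$ of
arms.
\end{lem}

Part II is caused by the agent's own demotion and its own estimation error. Both contribute
$\tilde O(q_i(t))$, and $\sum_tq_i(t)\le3hL$. The full proofs are in
Appendices~\ref{app:main} and~\ref{app:shared}.

\subsection{Matching Stability}

Let $\mathrm{Gain}_i(t)$ be the largest value of $\mu_{i,j}(t)-\mu_{i,m_t(i)}(t)$ over the
pairs $(p_i,a_j)$ that block $m_t$ under the true scores and original priorities. It is
zero if there is no such pair.

\begin{thm}\label{thm:stable}
In the setting of Theorem~\ref{thm:main}, if $p_i$ is active in round $t$, then
$\mathrm{Gain}_i(t)\le\sqrt{q_i(t)}$ with probability at least $1-q_i(t)-\eta$. Moreover,
\[
\sum_{t\le T:\ i\in\mathcal N_t}\E\,\mathrm{Gain}_i(t)\le\sqrt{3hLT}+13\,hL^{3/2}.
\]
\end{thm}

In the agent's $s$-th active round we have $q_i(t)\le4h/s$. Its incentive to leave the
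recommended match therefore decays with its own experience. The proof is in
Appendix~\ref{app:stable}.

\subsection{Regret Lower Bound Without Demotion}\label{sec:lower}

Following \citet{li}, we consider parameters with positive entries. A \emph{plug-in policy}
decides before each round, using the entire history and any randomization, between two
actions. It either plays a uniformly random matching, or picks nonzero vectors
$\widehat\theta_i$ with nonnegative entries and runs DA on the scores
$\widehat\theta_i\Tra x_{i,j}(t)$ with the original priorities. This class contains
explore-then-commit, greedy, $\epsilon$-greedy and posterior sampling, whenever their
estimates are kept in the nonnegative orthant.

\begin{thm}\label{thm:lower}
Let $n$ be sufficiently large and let $1\le T\le10^{-6}\sqrt n$. For every plug-in policy
there is a market satisfying Assumptions~\ref{ass:1}--\ref{ass:3}, with
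\[
N=2n+1,\qquad K\le3n,\qquad d=2,\qquad\sigma=\omega=1,\qquad\zeta=(150\log n)^{-1/2},
\]
in which some agent has $R_i(T)\ge T/4$. In this market all parameters have positive
entries, all agents are always active, the profiles are constant in time, and all arms
share one priority order.
\end{thm}

At $T=\lfloor10^{-6}\sqrt n\rfloor$, plug-in policies thus have worst-case regret
$\Omega(\sqrt N)$. On the same markets, Theorem~\ref{thm:main} gives $O(\log^{15/2}N)$. The
proof is in Appendix~\ref{app:lower}.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\large\bf Appendix}\end{center}

Appendix~\ref{app:misc} collects probabilistic tools, and Appendix~\ref{app:choice} proves
the two lemmas on choice probabilities. Appendices~\ref{app:main}--\ref{app:lower} prove
Theorems~\ref{thm:main}--\ref{thm:lower} in order.

\section{Miscellaneous Lemmas}\label{app:misc}

We use the standard bounds
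\begin{equation}\label{eq:gauss}
\frac{\varphi(s)}{s+1}\le\Phi(-s)\le\tfrac12e^{-s^2/2}\qquad(s\ge0).
\end{equation}
For $z\sim N(0,1)$ they give $\P(|z|>b)\le e^{-L}$ and $\E(|z|-b)_+\le e^{-L}$.

\begin{lem}[Anti-concentration]\label{lem:anti}
Let $z\sim N(0,1)$, let $S$ be a half-line, $\R$ or $\emptyset$, and let $I$ be an interval
of length $\ell$. Then $\P(z\in S\cap I,\ |z|\le b)\le2\sqrt L\,\ell\,\P(z\in S)$.
\end{lem}

\begin{proof}
By symmetry, let $S=[c,\infty)$ with $c\in[-\infty,\infty]$. If $c\le0$, then
$\P(z\in S)\ge1/2$ and $\P(z\in I)\le\ell/2$. If $0<c\le b$, the density on $S$ is at most
$\varphi(c)\le(b+1)\P(z\in S)$. If $c>b$, the left side is zero.
\end{proof}

\begin{lem}[Range of Scores]\label{lem:range}
Suppose $|\mu_j|\le1+|z_j|$ for $j\in[K]$, where each $z_j\sim N(0,1)$. Let
$W=\max_j\mu_j-\min_j\mu_j$. Then $\E[W\one_A]\le4\sqrt L\,\P(A)+\eta$ for every event $A$.
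In particular, $\E W\le5\sqrt L$.
\end{lem}

\begin{proof}
We have $W\le2(1+b)+2\sum_j(|z_j|-b)_+$. The last term has mean at most $2Ke^{-L}\le\eta$.
\end{proof}

\begin{lem}[Matrix Chernoff Bound, \citealp{tropp}]\label{lem:tropp}
Let $X_1,\dots,X_n$ be an adapted sequence of positive semidefinite $d\times d$ matrices.
Suppose that $X_s\preceq DI_d$ and $\E[X_s\mid\mathcal F_{s-1}]\succeq\lambda I_d$ almost
surely. Then $\P(\lambda_{\min}(\sum_sX_s)\le n\lambda/2)\le d\,e^{-n\lambda/(8D)}$.
\end{lem}

\section{Proofs of Lemmas \ref{lem:max} and \ref{lem:est}}\label{app:choice}

\subsection{Proof of Lemma \ref{lem:max}}

Put $\Gamma=9L^{3/2}$ and $\psi=\varphi/\Phi$. The maximizing index and the maximum of
$\nu+Z$ have joint density
\[
f_\nu(j,y)=\varphi(y-\nu_j)\prod_{l\ne j}\Phi(y-\nu_l).
\]
Since $\varphi$ and $\Phi$ are log-concave, $\log f_\nu(j,y)$ is concave in $\nu$. Writing
$v(j,y)$ for its gradient at $\nu$, we get
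\begin{equation}\label{eq:tangent}
f_{\nu+\Delta}(j,y)\le f_\nu(j,y)\,e^{v(j,y)\Tra\Delta},\qquad
\norm{v(j,y)}_1\le|y-\nu_j|+\sum_l\psi(y-\nu_l).
\end{equation}

\emph{The gradient is small on a typical set.} Let
$\Lambda(y)=-\sum_l\log\Phi(y-\nu_l)$, so that $\P(\max(\nu+Z)\le y)=e^{-\Lambda(y)}$. This
function decreases continuously from $\infty$ to $0$. Choose $y_0$ with $\Lambda(y_0)=2L$.
Let $y\ge y_0$ and $s=y-\nu_l$, so that $-\log\Phi(s)\le2L$. We use \eqref{eq:gauss} in three
cases.
\begin{itemize}
\item If $s\le0$, then $|s|\le2\sqrt L$ and $-\log\Phi(s)\ge\log2$. So
$\psi(s)\le|s|+1\le-4\sqrt L\log\Phi(s)$.
\item If $0<s\le b$, then $\psi(s)\le2\varphi(s)\le2(b+1)\Phi(-s)\le-4\sqrt L\log\Phi(s)$.
\item If $s>b$, then $\psi(s)\le2\varphi(b)\le e^{-L}$.
\end{itemize}
Summing over $l$ gives
\begin{equation}\label{eq:psi}
|\Lambda'(y)|=\sum_l\psi(y-\nu_l)\le4\sqrt L\,\Lambda(y)+Ke^{-L}\le8L^{3/2}+1
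\qquad(y\ge y_0).
\end{equation}
Hence $\norm{v(j,y)}_1\le\Gamma$ on the set
$A=\{(j,y):y\ge y_0,\ |y-\nu_j|\le b+1\}$.

\emph{The perturbed maximum lies in this set.} Fix $\Delta$ with
$\norm\Delta_\infty\le L/\Gamma=1/(9\sqrt L)$. Let $(J,Y)$ be the maximizing index and the
maximum of $\nu+\Delta+Z$. If $|Y-\nu_J|>b+1$, then some $|Z_j|>b$, which has probability at
most $Ke^{-L}$. If $Y<y_0$, then $\max(\nu+Z)<y_0+L/\Gamma$. By \eqref{eq:psi},
$\Lambda(y_0+L/\Gamma)\ge L$, so this has probability at most $e^{-L}$. Therefore
$(J,Y)\notin A$ with probability at most $2Ke^{-L}$.

\emph{Averaging over $\Delta$.} Neither $A$ nor $v(j,y)$ depends on $\Delta$. By
\eqref{eq:tangent} and the hypothesis,
\[
\P\big(\mathcal E,\ J\in B,\ (J,Y)\in A\big)
\le\sum_{j\in B}\int\one_A(j,y)f_\nu(j,y)\,
\E\big[\one_{\mathcal E}e^{v(j,y)\Tra\Delta}\big]\,dy
\le e^q\,\P\big(\argmax(\nu+Z)\in B\big).
\]
Adding the probabilities of the two excluded events proves the lemma.\qed

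\subsection{Proof of Lemma \ref{lem:est}}

Assume $M\ne\emptyset$. Put $\rho=\tau\sqrt{2dL}$ and $\mathcal E=\{\norm g\le\rho\}$. By
\eqref{eq:tau} and a union bound over the coordinates of $g$,
\begin{equation}\label{eq:rho}
\rho^2=\frac{q\omega^2\zeta^2}{150L^2},\qquad\P(\mathcal E^c)\le2de^{-L}.
\end{equation}
Let $u(w)=w/\norm w$, with $u(0)=e_1$. For $w\ne0$, ranking by $w\Tra x_j$ is the same as
ranking by $u(w)\Tra\bar x_j/\zeta+u(w)\Tra\xi_j$. For every $w$, the variables
$u(w)\Tra\xi_j$ are independent standard Gaussians. We may therefore apply
Lemma~\ref{lem:max} with
\[
\nu_j=u(\theta)\Tra\bar x_j/\zeta,\qquad
\Delta_j=\big(u(\theta+g)-u(\theta)\big)\Tra\bar x_j/\zeta,\qquad
Z_j=u(\theta+g)\Tra\xi_j,
\]
where $Z$ is independent of $g$. The case $\theta+g=0$ lies in $\mathcal E^c$, which that
lemma's proof discards. We check the two hypotheses.

With $u=u(w)$, differentiation gives
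\[
Du(w)=\frac{I_d-uu\Tra}{\norm w},\qquad
D^2u(w)[g,g]=\frac{3(u\Tra g)^2u-2(u\Tra g)g-\norm g^2u}{\norm w^2}.
\]
On $\mathcal E$, every $w$ between $\theta$ and $\theta+g$ has $\norm w\ge\omega/2$. Hence
$\norm\Delta_\infty\le2\rho/(\omega\zeta)\le1/(6L)\le1/(9\sqrt L)$, and
\[
\norm{u(\theta+g)-u(\theta)-Du(\theta)g}\le12\rho^2/\omega^2 .
\]
If $\norm v_1\le\Gamma$, the vector $s=\sum_jv_j\bar x_j/\zeta$ has norm at most
$\Gamma/\zeta$, and $v\Tra\Delta=s\Tra(u(\theta+g)-u(\theta))$. Since $g$ is
$\tau$-subgaussian,
\[
\log\E\big[\one_{\mathcal E}e^{v\Tra\Delta}\big]
\le\frac{\tau^2\Gamma^2}{2\omega^2\zeta^2}+\frac{12\Gamma\rho^2}{\zeta\omega^2}
=\frac{81\,q}{600\,d}+\frac{108\,q\zeta}{150\sqrt L}\le q .
\]
Multiply the conclusion of Lemma~\ref{lem:max} by $1-q\le e^{-q}$.\qed

\section{Proof of Theorem \ref{thm:main} -- Regret Upper Bound}\label{app:main}

\subsection{Diversity of Matched Features}

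Call an epoch of length $n$ \emph{good} if its matrix in \eqref{eq:ols} satisfies
$\lambda_{\min}(V_i)\ge n\zeta^2/(2^{10}L)$.

\begin{lem}\label{lem:gram}
An epoch of length $n\ge h$ is good with probability at least $1-de^{-L}$.
\end{lem}

\begin{proof}
Consider one round of the epoch. Condition on the past, on all demotions, and on the
features of the other agents. This fixes $\widehat\theta_i\neq0$ and the nonempty menu $M$ of
$p_i$ under the modified priorities. Whether demoted or not, $p_i$ receives
$J=\argmax_{j\in M}\widehat\theta_i\Tra x_j$, where we drop the indices $i$ and $t$.

Fix a unit vector $v$ and put $s=\zeta/(16\sqrt L)$. For $j\in M$, condition further on all
fluctuations except $z_j=v\Tra\xi_j$. The event $J=j$ then says that $z_j$ lies in a
half-line, $\R$ or $\emptyset$. The event $|v\Tra x_j|\le s$ says that $z_j$ lies in an
interval of length $2s/\zeta$. By Lemma~\ref{lem:anti},
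\[
\P\big(J=j,\ |v\Tra x_j|\le s,\ |z_j|\le b\big)\le\tfrac14\P(J=j).
\]
Summing over $j$ gives $\P(|v\Tra x_J|\le s)\le\frac14+Ke^{-L}$. Except with probability
$dKe^{-L}$, we also have $\norm{x_j}^2\le(1+b\sqrt d)^2\le4dL$ for all $j$. Since
$(d+1)Ke^{-L}\le\frac14$, the matrix $X=x_Jx_J\Tra\one\{\norm{x_J}^2\le4dL\}$ has conditional
mean at least $(s^2/2)I_d$. Apply Lemma~\ref{lem:tropp} with $\lambda=\zeta^2/(2^9L)$ and
$D=4dL$. Its exponent is $n\zeta^2/(2^{14}dL^2)\ge L$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:menu}}

Fix the round $t$. For an active agent $p_k$, let $I_k$ be its last epoch completed before
$t$, and let $t_k$ be the last round of $I_k$. If there is no such epoch, put $t_k=0$ and
$I_k=\emptyset$. Let $\mathcal G_k$ be generated by all fluctuations, demotions and noises of
rounds $1,\dots,t_k$, \emph{except} the noises $\epsilon_{k,j}(s)$ with $s\in I_k$ and
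$j\in[K]$.

The platform does not use the scores of $p_k$ from $I_k$ until after round $t_k$. By
induction on rounds, the matchings $m_1,\dots,m_{t_k}$ are $\mathcal G_k$-measurable. So are
$V_k$ and the current estimate of every active agent $l\ne k$ with $t_l\le t_k$.

Suppose that $q=q_k(t)<1$, so that $n=|I_k|>h$ and $q=h/n$. If $I_k$ is good, the least
squares error is
\[
g_k=V_k^{-1}\sum_{s\in I_k}x_k(s)\,\epsilon_{k,m_s(k)}(s).
\]
The excluded noises are independent of $\mathcal G_k$. Hence, when $I_k$ is good,
\begin{equation}\label{eq:subg}
\log\E\big[e^{v\Tra g_k}\mid\mathcal G_k\big]\le\frac{\sigma^2}2v\Tra V_k^{-1}v
\le\frac{2^{10}\sigma^2L}{n\zeta^2}\cdot\frac{\norm v^2}2\le\frac{\tau^2\norm v^2}2,
\end{equation}
with $\tau$ as in \eqref{eq:tau}. The last step uses the value of $h$ and
$2^{19}/300\ge2^{10}$.

Order the active agents other than $p_i$ by nondecreasing $t_k$. Let $r_k$ be the true
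ranking of $p_k$ in round $t$. These rankings are independent. Let $\widehat r_k$ be the
empty list if $p_k$ is demoted, and its estimated ranking otherwise. Let $\mathcal H_k$ be
generated by $\mathcal G_k$ and by the round-$t$ fluctuations and demotions of the agents
before $p_k$ in the order. The lists of those agents are $\mathcal H_k$-measurable.

Given $\mathcal H_k$, the excluded noises, the round-$t$ fluctuations of $p_k$ and its
demotion are independent and have their original laws. By \eqref{eq:subg} and
Lemma~\ref{lem:est}, for all $B\subseteq M$,
\[
\P\big(\first_{\widehat r_k}(M)\in B\mid\mathcal H_k\big)\le
\P\big(\first_{r_k}(M)\in B\big)+2(K+d)e^{-L}+\one\{q_k(t)<1,\ I_k\text{ not good}\}.
\]
If $q_k(t)=1$, this holds because the left side is zero. Take conditional expectations
given the earlier lists. By Lemma~\ref{lem:gram}, condition \eqref{eq:cond} holds with
$\E\beta_k\le(2K+3d)e^{-L}$. Theorem~\ref{thm:dom} completes the proof.\qed

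\subsection{Bounding the Two Parts of the Regret}\label{app:parts}

Fix $t$ and an active $p_i$. Write $q=q_i(t)$, $x_j=x_{i,j}(t)$, $\xi_j=\xi_{i,j}(t)$ and
$z_j=u(\theta_i)\Tra\xi_j$. Then $\mu_j=\theta_i\Tra\bar x_{i,j}(t)+\zeta\norm{\theta_i}z_j$,
so Lemma~\ref{lem:range} applies. The vectors $\xi_j$ are independent of
$(\overline M,\widehat M,\widehat\theta_i)$.

\emph{Part I.} Condition on $\mu=(\mu_j)_j$ and let $G_y=\{j:\mu_j>y\}$. Both menus are
nonempty. By Lemma~\ref{lem:menu},
\[
\E[\text{Part I}\mid\mu]=\int_{\min_j\mu_j}^{\max_j\mu_j}
\Big[\P(\widehat M\cap G_y=\emptyset\mid\mu)-\P(\overline M\cap G_y=\emptyset\mid\mu)\Big]dy
\le\eta W .
\]
Thus $\E[\text{Part I}]\le5\sqrt L\,\eta$.

\emph{Part II.} This part is always at most $W$. If $q=1$, its expectation is therefore at
most $5\sqrt L\,q$. Let $q<1$, write $g=g_i$, and define $\rho$ by \eqref{eq:rho}. Let $F$ be
the event that at least one of the following fails:
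\[
I_i\text{ is good},\qquad\norm g\le\rho,\qquad
\max_j|g\Tra\xi_j|\le b\norm g,\qquad\max_j|z_j|\le b .
\]
By Lemma~\ref{lem:gram}, \eqref{eq:subg} and \eqref{eq:rho},
$\P(F)\le(3d+2K)e^{-L}\le\eta$. Outside $F$ we have $\widehat\theta_i=\theta_i+g$ and
\begin{equation}\label{eq:alpha}
\max_j\big|\widehat\theta_i\Tra x_j-\mu_j\big|\le(1+b)\rho\le
\alpha:=\frac{\omega\zeta\sqrt q}{6\sqrt L}.
\end{equation}
By Lemma~\ref{lem:range}, the event that $p_i$ is demoted or $F$ occurs contributes at most
$4\sqrt L(q+\eta)+\eta$.

On the complementary event, $p_i$ receives the arm of $\widehat M$ with the largest estimated
score. Part II is then at most $2\alpha$. It is zero unless the two largest true scores in
$\widehat M$ differ by at most $2\alpha$. To bound the probability of such a near tie,
condition on $\widehat M$, fix $j\in\widehat M$, and condition on $z_l$ for $l\ne j$. Arm $j$
is the best arm of $\widehat M$ when $z_j$ lies in a half-line. It wins by at most $2\alpha$
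when $z_j$ also lies in an interval of length at most $2\alpha/(\zeta\omega)$. Apply
Lemma~\ref{lem:anti} and sum over $j$. The probability of a near tie together with
$\max_j|z_j|\le b$ is at most $4\sqrt L\,\alpha/(\zeta\omega)$. This case therefore
contributes at most $8\sqrt L\,\alpha^2/(\zeta\omega)\le q$.

\emph{Summation.} By \eqref{eq:decomp} and $\eta\le1/(12T)$,
\begin{equation}\label{eq:round}
\E\big[\mu_{\overline m_t(i)}-\mu_{m_t(i)}\big]\le5\sqrt L\,q_i(t)+10\sqrt L\,\eta
\le5\sqrt L\,q_i(t)+\sqrt L/T .
\end{equation}
The first epoch contributes $1$ to the sum of $q_i(t)$ over active rounds. Each of the at
most $\log_2T$ later epochs contributes at most $2h$. Hence
\begin{equation}\label{eq:sumq}
\sum_tq_i(t)\le1+2h\log_2T\le3hL,
\end{equation}
and $R_i(T)\le15hL^{3/2}+\sqrt L\le16hL^{3/2}$.\qed

\section{Proof of Theorem \ref{thm:shared} -- Shared Contexts}\label{app:shared}

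By Lemma~\ref{lem:range}, each of the first $n$ rounds costs at most $5\sqrt L$. This proves
the theorem if $n\ge T$. Otherwise $T>h'$, so $n>h'$ and $q=h'/n<1$.

Under a uniformly random matching, each agent's arm is uniform on $[K]$. Call the learning
phase good for an agent if its Gram matrix is at least $(n\phi_0^2/2)I_d$. By
Lemma~\ref{lem:tropp} with $D=1$, this has probability at least $1-de^{-L}$. The design is
independent of the noise. We regress the observed score minus the known term
$\zeta z_{i,j}(t)$ on the context, and use any estimate if the Gram matrix is singular. Given
all designs, the agents' errors are independent. For a good design the error is
$\tau$-subgaussian with $\tau^2=2\sigma^2/(n\phi_0^2)$, which is \eqref{eq:tau} with
$\omega=1$. So \eqref{eq:rho} holds with $\omega=1$.

Fix $t>n$ and condition on the contexts $x_j=x_j(t)$. The true rankings are then
independent across agents. For an agent with parameter $\theta$, error $g$ and a good design,
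apply Lemma~\ref{lem:max} with $\nu_j=\theta\Tra x_j/\zeta$, $\Delta_j=g\Tra x_j/\zeta$ and
$\mathcal E=\{\norm g\le\rho\}$. On $\mathcal E$ we have
$\norm\Delta_\infty\le\rho/\zeta\le1/(9\sqrt L)$. For $\norm v_1\le\Gamma$ we have
$\log\E e^{v\Tra\Delta}\le\tau^2\Gamma^2/(2\zeta^2)\le q$. Thus the inequality of
Lemma~\ref{lem:est} holds. Condition \eqref{eq:cond} follows with
$\E\beta_k\le(2K+3d)e^{-L}$, and Theorem~\ref{thm:dom} gives the conclusion of
Lemma~\ref{lem:menu}.

The argument of Appendix~\ref{app:parts} now applies with $z_j=z_{i,j}(t)$ and $\omega=1$.
Indeed, the true scores are independent Gaussians with standard deviation $\zeta$. The score
errors are $|g\Tra x_j|\le\rho\le\alpha$ on $\mathcal E$, so the third condition in the
definition of $F$ is not needed. Hence \eqref{eq:round} holds, and
\[
R_i(T)\le5\sqrt L\,(n+h'T/n)+\sqrt L\le10\sqrt{Lh'T}+6\sqrt L .
\]
Substituting $h'$ gives the theorem.\qed

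\section{Proof of Theorem \ref{thm:stable} -- Stable Matching}\label{app:stable}

Let $q=q_i(t)<1$. Suppose that $p_i$ is not demoted, that the event $F$ of
Appendix~\ref{app:parts} does not occur, and that $(p_i,a_j)$ blocks $m_t$. Then $a_j$ is
unmatched or prefers $p_i$ to its partner, and this remains true under the modified
priorities. Since $m_t$ is stable for those priorities and the estimated lists, $p_i$ lists
$m_t(i)$ above $j$. By \eqref{eq:alpha}, $\mu_j-\mu_{m_t(i)}\le2\alpha\le\sqrt q$. This proves
the first claim, which is trivial for $q=1$.

Since $\mathrm{Gain}_i(t)\le W$, Lemma~\ref{lem:range} gives
$\E\,\mathrm{Gain}_i(t)\le\sqrt q+4\sqrt L(q+\eta)+\eta$. Sum over $t$, using
\eqref{eq:sumq} and the Cauchy--Schwarz inequality.\qed

\section{Proof of Theorem \ref{thm:lower} -- Lower Bound}\label{app:lower}

\emph{The markets.} Let $e=(1,1)/\sqrt2$, $e'=(1,-1)/\sqrt2$, $p=\Phi(-1)$ and
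$Q=\lceil pn+10\sqrt n\rceil$. For large $n$ we have $Q\le n/5$. The arms are $a_k$ and $a_k'$
for $k\in[n]$, together with a \emph{pool} of $Q$ arms. The agents, in the common priority
order, are $n$ \emph{choosers}, $n$ \emph{followers} and one \emph{target}. DA then lets the
agents pick arms one after another in this order. The noise is $N(0,1)$.

Define $\gamma\in(0,\pi/4)$ by $\sin^2\gamma=1/(300T)$. For $s\in\{-1,1\}^n$, the parameters
and profiles are as follows.
\begin{itemize}
\item Chooser $k$ has parameter $\theta_k=e\cos\gamma+s_ke'\sin\gamma$. Its profile is $0$ for
$a_k$ and $-\sqrt2\,\zeta\theta_k$ for $a'_k$.
\item Follower $k$ has parameter $e$. Its profile is $e$ for $a'_k$ and $0$ for the pool arms.
\item The target has parameter $e$. Its profile is $e$ for the pool arms.
\end{itemize}
All other profiles equal $-e$. We draw $s$ uniformly and show that the target's expected
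regret is at least $1/4$ in every round. Some fixed $s$ then satisfies the theorem.

\emph{The outcome of a round.} Let $\mathcal A$ be the event that
$\norm{\zeta\xi_{i,j}}\le1/5$ for all pairs in this round. As $d=2$,
$\P(\mathcal A^c)\le NKe^{-1/(50\zeta^2)}\le9/n$. For each agent,
\begin{equation}\label{eq:maxxi}
\E\max_j\norm{\zeta\xi_{i,j}}^2\le2\zeta^2(1+\log K)\le1/10
\end{equation}
for large $n$. By Cauchy--Schwarz, $\mathcal A^c$ contributes $o(1)$ to any expected score.

Every unit vector $w$ with nonnegative entries has $w\Tra e\ge1/\sqrt2$. On $\mathcal A$, the
following therefore holds for the true parameters and for all permitted estimates. Chooser
$k$ ranks $a_k$ and $a_k'$ above all other arms. Follower $k$ ranks $a'_k$ first and the pool
next. The target ranks the pool first.

Let $X$ be the number of choosers $k$ that rank $a'_k$ above $a_k$. Each of them sends its
follower to the pool while the pool lasts. So on $\mathcal A$, DA gives the target a pool arm
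if and only if $X<Q$. The target's true score lies in $[0.8,1.2]$ for a pool arm and in
$[-1.2,-0.8]$ otherwise.

If chooser $k$ ranks by the unit vector $w_k$, it prefers $a'_k$ with probability
$\Phi(-w_k\Tra\theta_k)\ge p$. Given the vectors $w_k$ and $s$, these events are independent,
so $X$ has variance at most $n/4$. Under the true parameters $\E X=pn$, and Chebyshev's
inequality gives $\P(X\ge Q)\le1/400$. The target's expected benchmark score is thus at least
$0.795-o(1)$.

\emph{The signs cannot be learned.} Let $w_k$ be the policy's normalized estimate for chooser
$k$ in the given round. In a round of random matching, put $w_k=e$. Say that $k$ is
\emph{wrong} if $s_kw_k\Tra e'\le0$.

Flipping $s_k$ changes two conditional laws in each round. The features of the pair
(chooser $k$, $a'_k$) contribute $4\sin^2\gamma$ to the Kullback--Leibler divergence. The score
of chooser $k$ contributes $2\sin^2\gamma\,\E(x\Tra e')^2$, where $x$ is its matched feature.
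Since $|x\Tra e'|\le\sqrt2\zeta+\max_j\norm{\zeta\xi_{k,j}}$, \eqref{eq:maxxi} bounds this
contribution by $2\sin^2\gamma$. By the chain rule, the divergence between the two laws of
the history is at most $6T\sin^2\gamma=1/50$. By Pinsker's inequality, their total variation
distance is at most $1/10$. So each $k$ is wrong with probability at least $0.45$. It follows
that at least $n/10$ choosers are wrong with probability at least $(0.45-0.1)/0.9=7/18$.

\emph{Wrong signs empty the pool.} Condition on $s$ and on a history with at least $n/10$
wrong choosers. If $k$ is wrong, then $w_k\Tra\theta_k\le\cos\gamma$, so
\[
\Phi(-w_k\Tra\theta_k)\ge p+\varphi(1)(1-\cos\gamma)\ge p+\tfrac1{10}\sin^2\gamma .
\]
If the policy runs DA, the conditional mean of $X$ is at least
$pn+n/(30000\,T)\ge pn+33\sqrt n$. By Chebyshev's inequality, $X\ge Q$ with conditional
probability at least $0.9$. If the policy matches at random, the target misses the pool with
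probability $1-Q/K\ge0.9$.

Altogether, the target misses the pool with probability at least
$0.9\cdot\frac7{18}-o(1)=0.35-o(1)$. Its expected score is at most
$1.2-2\cdot0.35+o(1)=0.5+o(1)$. Its expected regret in the round is therefore at least
$0.295-o(1)$, which exceeds $1/4$ for large $n$.\qed

\end{document}
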